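# Trading Rewinding for Communication in Black-Box Interactive Quantum Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known general constant-rate simulations of interactive quantum protocols over noisy channels repair errors by running the protocol backward. We ask how much of this rewinding is needed. We consider simulators with free entanglement and a fixed order of speaking. They use the protocol's unitaries as black boxes, and their number of calls does not depend on the dimension of the local workspaces.

Suppose that a protocol has $N$ one-qubit messages and that at most $K$ inverse calls are allowed. Over any fixed nontrivial binary symmetric or depolarizing channel, we show that the optimal length of a bounded-error simulation is $\Theta(N\log(2+N/(K+1)))$. Thus a constant rate requires $\Omega(N)$ inverse calls. With no inverse calls, encoding each message separately is optimal up to a constant factor, whereas classical protocols need no inverses at all.

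We also classify all finite-dimensional memoryless channels that carry information. The same tradeoff holds if the channel has finite projective mutual information, and otherwise a constant rate is possible without rewinding. The tradeoff extends to adversarial error rates strictly between $0$ and $1/2$ over large constant alphabets. A version of the lower bound holds for known inputs, where the parties can restart the protocol, provided that they make subexponentially many calls.

## 1. Introduction

A long conversation of short messages cannot be protected efficiently one message at a time. For all $N$ messages to survive a binary symmetric channel, each must be encoded into $\Omega(\log N)$ bits. Schulman [10] showed that this logarithmic factor can be avoided. In his simulation the parties act on messages that may be wrong, and return to an earlier point when they discover a mistake. Returning is free for a classical party, who can keep a copy of every earlier state. The simulation therefore only ever runs the original protocol forward.

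A quantum party cannot keep such copies. Brassard, Nayak, Tapp, Touchette and Unger [2] nevertheless obtained a constant-rate simulation of quantum protocols. They teleport the messages and undo mistaken steps by applying the inverses of the protocol's unitaries. Their simulator is universal: it treats these unitaries and their inverses as black boxes. Leung, Nayak, Shayeghi, Touchette, Yao and Yu [9] later achieved rates approaching 1 at low noise over large alphabets, again by rewinding.

Access to inverses is a real assumption. A local step may be a coupling to a sample, or a call to a device that the party does not control. Inverting an unknown $D$-dimensional unitary can be done with $O(D^2)$ forward calls [5], and that many are needed even for approximate inversion [4]. Tang and Wright [11] showed that amplitude amplification and estimation lose their speedup in large dimension when inverses are withheld.

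These results do not tell us whether interactive coding needs inverses. The output of a simulation is a forward evolution, and a simulator could try to avoid mistakes instead of undoing them. It could experiment with the boxes on other registers, or apply them at a superposition of times. Over some channels, as we shall see, it can indeed do without inverses. To our knowledge, the following question has not been considered: *how much rewinding does a noisy simulation need, and how much communication does it cost to rewind less?*

## 2. Overview of Results

Let $N^*(N,K)$ be the least number of channel uses with which a universal simulator can reproduce all $N$-message protocols with error $1/3$, using at most $K$ inverse calls. The order of speaking is fixed and entanglement is free. The number of forward calls is arbitrary, except that it may not depend on the workspace dimension. Section 3 gives the formal definitions.

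The answer depends on one parameter of the channel, which we call its *contrast*. Its logarithm is the projective mutual information of Ji, Regula and Wilde [8]. The contrast is finite for every channel with a full-rank Choi state, however weak the noise.

**Theorem 1.** *Fix a finite-dimensional memoryless channel, used in both directions, whose output depends on its input. Let $0\le K\le N$.*

1. *If the contrast is finite, then $N^*(N,K)=\Theta\big(N\log(2+\frac{N}{K+1})\big)$.*
2. *If the contrast is infinite, then $N^*(N,K)=\Theta(N)$, even for $K=0$.*

*The constants depend only on the channel.*

The first case includes the binary symmetric and depolarizing channels. There the linear number of inverse calls in [2] is optimal for a constant rate, and even $N^{0.99}$ inverse calls leave a logarithmic overhead. The second case includes the erasure, dephasing and amplitude damping channels.

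The lower bound is a strong converse. At finite contrast, a constant-rate simulator with $o(N)$ inverse calls has exponentially small fidelity on some protocol (Theorem 2). We extend the tradeoff to adversarial noise (Theorem 10). For large symmetric channels of noise $p$, we determine the leading constant to within a factor $1-p$ (Theorem 11). Finally, a lower bound remains when the input is known and can be prepared again (Theorem 12).

The upper bounds adapt the scheme of [2], with decoding ideas from Franklin, Gelles, Ostrovsky and Schulman [6]. Our main contribution is the lower bound, which has two components.

### 2.1 First Component: Sealing the Workspace

We conjugate each party's unitaries by a Haar-random isometry. A simulator then behaves as though the workspace were locked in a device that can only be stepped forward or backward.

The idea of making a stateless oracle stateful by authenticating its state appears in Gupte et al. [7]. Our short proof purifies the oracle's randomness, in the spirit of Zhandry [12] and of Alagic, Majenz and Russell [1].

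### 2.2 Second Component: A Speed Limit

In our hard protocol, a device releases its next message only after the previous one has been inserted. A party who inserts a message after hearing only $k$ transmissions may have heard pure noise. This has probability $2^{-O(k)}$, and repairing the resulting mistake takes an inverse call. We therefore expect $K\gtrsim N2^{-O(k)}$.

This reasoning assumes that each step happens at a definite time. Calls can be controlled coherently, however, and measuring when they occur would disturb the simulator. We instead use an operator-valued potential and compare its evolution over short windows in three runs: the real run, a run with the channel disconnected, and a run in which only one party acts.

### 2.3 Organization

Section 3 defines the model. Section 4 proves the lower bound. Section 5 gives the matching simulator and proves Theorem 1. Section 6 treats other models, and Section 7 lists open questions.

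## 3. Preliminaries

### 3.1 Protocols and Simulators

We use the noiseless model of [2]. Alice holds a workspace $A$, Bob holds a workspace $B$, and they pass a qubit $C$ back and forth. A protocol of even length $N$ is a sequence of unitaries $U_1,\dots,U_{N+1}$, acting on $AC$ for odd indices and on $BC$ for even indices. The input is an arbitrary state, possibly entangled with a reference system.

A *simulator* of length $N'$ makes $N'$ transmissions in a fixed order, not necessarily alternating. It may use any shared entangled state and any local operations. It may depend on $N$ and on the workspace dimensions, but it accesses the protocol only through *calls*.

In a call, a party applies
$$\sum_{i,s}|i,s\rangle\langle i,s|\otimes U_i^{\,s}$$
to a control register and to local target registers of its choice. Here $s=\pm1$, and $i$ ranges over that party's indices and a dummy index with $U_0=I$.

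When $s=-1$, the call also increments the party's *meter*, a register that nothing else touches. Let $J$ be the sum of the two meters. The simulator *uses at most $K$ inverse calls* if $J\le K$ at the end with certainty. This covers circuits with $K$ controlled-inverse gates, as well as simulators that decide adaptively when to invert. We write $T$ for a bound on the total number of calls, and assume $T\ge N$.

The simulator has *error* $\eta$ if, for every protocol and input, its output together with the reference is within trace distance $\eta$ of the correct state. Trace distance is normalized to lie in $[0,1]$. For a pure correct state $\psi$, the *fidelity* of an output $\rho$ is $\langle\psi|\rho|\psi\rangle$, which is at least $1-\eta$.

Thus $N^*(N,K)$ is the least $N'$ for which some $T$ permits error $1/3$ with $K$ inverse calls in all workspace dimensions.

### 3.2 The Contrast of a Channel

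Write $\mathcal M\le\mathcal N$ if $\mathcal N-\mathcal M$ is completely positive. A *replacer* is a channel that discards its input and prepares a fixed state. The *contrast* of $\mathcal N$ is the least $\Gamma$ such that
$$\lambda\mathcal R\le\mathcal N\le\Gamma\lambda\mathcal R \tag{1}$$
for some replacer $\mathcal R$ and some $\lambda>0$. It is infinite if there is no such $\Gamma$. Trace preservation gives $\lambda\le1\le\Gamma\lambda$.

The contrast equals 1 only for replacers. It is finite exactly when the support projector of the Choi state has the form $I\otimes\Pi$, with $\Pi$ acting on the output.

We regard classical channels as quantum channels that measure their input. The *$q$-ary symmetric channel of noise $p$* replaces its input by a uniformly random symbol with probability $p$. It satisfies (1) with $\Gamma=1+q(1-p)/p$. The same holds for the $q$-dimensional depolarizing channel, with $q^2$ in place of $q$.

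### 3.3 Tree Codes

We use the following theorem of Schulman [10]. For every finite message set and every $\gamma\in(0,1)$, there are a finite alphabet $\Sigma$ and an encoding of message sequences into equally long strings over $\Sigma$ with two properties.

- The $m$th encoded symbol depends only on the first $m$ messages.
- If two sequences of length $m$ first differ at position $m-j+1$, their encodings agree in at most $\gamma j$ of the last $j$ positions.

## 4. The Lower Bound

### 4.1 Result

**Theorem 2.** *Suppose that the channel satisfies (1). Let $\varepsilon\in(0,1)$, let $k$ be a positive integer, and put*
$$\beta=2\left(\frac{4000}{\varepsilon}\right)^{K}\exp\left(-\frac{\varepsilon^3N}{40000\,k\,\Gamma^k}\right).$$
*Consider a simulator of length $N'\le(1-\varepsilon)kN$ with at most $T$ calls and at most $K$ inverse calls, for workspaces of dimension $D\ge80\,T^3\,8^N$. On some protocol and pure input, its fidelity is at most $\beta+2^{-N}$.*

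In particular, workspaces of $O(N+\log T)$ qubits suffice to defeat the simulator.

**Corollary 3.** *Fix a channel satisfying (1) with $\Gamma>1$. As $x=N/(K+1)\to\infty$,*
$$N^*(N,K)\ge(1-o(1))\,\frac{N\log x}{\log\Gamma}.$$
*The bound holds even if only fidelity $1/2$ is required.*

*Proof.* Fix $\varepsilon$ and take $k=\lfloor(1-\varepsilon)\log x/\log\Gamma\rfloor$. Then $N/(k\Gamma^k)\ge(K+1)x^\varepsilon/k$, so $\beta\to0$. Hence $N'>(1-\varepsilon)kN$ for large $x$. ∎

### 4.2 Description of the Hard Protocol

#### The exchange protocol

For each message $j\in\{1,\dots,N\}$ there are three qubits. The source $S_j$ belongs to the sender, the mailbox $M_j$ belongs to the receiver, and $R_j$ belongs to the reference. Initially each $S_jR_j$ is an EPR pair, while $C$ and the mailboxes are in state $|0\rangle$.

A party's workspace $H$ consists of its sources, its mailboxes, and a cyclic counter on $\{-T,\dots,T\}$ that starts at 0. Its dimension is $d=(2T+1)2^N$.

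For $1\le\ell\le N+1$, *step $\ell$* swaps $C$ with $M_{\ell-1}$ and then swaps $C$ with $S_\ell$. A swap is omitted if the qubit does not exist. When Alice's counter is $a$ it points to step $2a+1$, and when Bob's counter is $b$ it points to step $2b+2$.

All unitaries of a party are equal. Each performs the step to which the counter points, if there is one, and increments the counter. At the end of the protocol, every $M_jR_j$ is an EPR pair.

A *sealed simulator* is a simulator for this protocol and input in which every call acts on the caller's original workspace $H$, and no other operation touches $H$. The caller still chooses which qubit serves as $C$.

Call a step *done* if its owner's counter has passed it. A sealed simulator *wins* if a final measurement finds that all steps are done, that all $M_jR_j$ are EPR pairs, and that $J\le K$.

**Proposition 4.** *Under the assumptions on the channel and on $N'$ in Theorem 2, a sealed simulator wins with probability at most $\beta$.*

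We prove this in Section 4.3. First we deduce Theorem 2 from it.

#### Sealing

Let $W:H\to A=\mathbb C^D$ be a Haar-random isometry. Let $Y=\mathbb C^D$ be a new register, and let $\Phi$ project onto the maximally entangled state $|\Phi\rangle$ of $AY$. For a unitary $U$ on $H$ and any further registers, define the unitaries
$$\widehat U=I+W(U-I)W^\dagger,\qquad \widetilde U=I+\Phi\otimes(U-I).$$

We regard a vector that depends on $W$ as a single vector with an extra tensor factor $L^2(W)$. Define an isometry
$$\iota:H\otimes Y\to L^2(W),\qquad \iota|h,y\rangle=\sqrt D\,W_{yh}.$$
It satisfies $\iota(|h\rangle|\Phi\rangle)=W|h\rangle$.

**Lemma 5.** $\|\widehat U\iota-\iota\widetilde U\|\le\sqrt{8d/D}$.

*Proof.* For operators $V,V'$ on $H$, Haar invariance gives $\mathbb E[WVW^\dagger\otimes WV'W^\dagger]=aI+b\,\mathrm{SWAP}$. Taking traces against $I$ and $\mathrm{SWAP}$ gives
$$a=\frac{D\operatorname{Tr}V\operatorname{Tr}V'-\operatorname{Tr}VV'}{D(D^2-1)},\qquad b=\frac{D\operatorname{Tr}VV'-\operatorname{Tr}V\operatorname{Tr}V'}{D(D^2-1)}.$$
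With $V'=|h\rangle\langle h'|$, this shows that the $(h',h)$ block of $\iota^\dagger WVW^\dagger\iota$ is the operator $DaI+D^2b\,\Phi$ on $AY$. Hence
$$\iota^\dagger WVW^\dagger\iota=\Phi\otimes V+(I-\Phi)\otimes\frac{D\,I_H\otimes\operatorname{Tr}_HV-V}{D^2-1}.$$
By linearity this also holds when $V$ acts on further registers. The last term has norm at most $\frac{Dd+1}{D^2-1}\|V\|\le\frac{2d}{D}\|V\|$. Taking $V=U-I$ gives $\|\widetilde U-\iota^\dagger\widehat U\iota\|\le4d/D$.

Finally, for every unit vector $v$,
$$\|\widehat U\iota v-\iota\widetilde Uv\|^2=2\operatorname{Re}\langle\widetilde Uv,(\widetilde U-\iota^\dagger\widehat U\iota)v\rangle\le2\|(\widetilde U-\iota^\dagger\widehat U\iota)v\|. \tag{2}$$
The lemma follows. ∎

*Proof of Theorem 2.* Choose independent isometries $W_A,W_B$. Replace every unitary $U$ of the exchange protocol by $\widehat U$, and apply $W_A\otimes W_B$ to the input.

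After the simulation, a referee acts on each party's output with $\widehat V$, where $V$ swaps $H$ with a blank copy whose counter is 0. The referee then tests the winning condition on these copies, the reference and the meters. The correct output passes with certainty, so the acceptance probability is at least the fidelity.

Purify the whole experiment, including the choice of $W_A$ and $W_B$. Use Lemma 5 to replace each of the at most $T+2$ hatted operators by its tilded version. The lemma applies to each value of a call's control register separately. The average acceptance probability changes by at most $(T+2)\sqrt{8d/D}\le2^{-N}$.

In the new experiment, give each register $Y$ to the corresponding party. Then $\widetilde U^{\,s}$ is a single sealed call: the party coherently substitutes the dummy index on the kernel of $\Phi$. The result is a sealed simulator, and the referee accepts with at most its winning probability, which is at most $\beta$. Some choice of $W_A,W_B$ therefore gives fidelity at most $\beta+2^{-N}$. ∎

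### 4.3 Analysis

We now prove Proposition 4. No counter wraps around within $T$ calls, so we may let the counters range over $\mathbb Z$. Set
$$\zeta=\frac{\varepsilon}{10},\qquad\kappa=\frac{400}{\zeta},\qquad\delta=\frac{\zeta^2}{100\,k\,\Gamma^k},\qquad z=1+\delta.$$

#### The potential

Say that message $j$ is *sent* if step $j$ is done, and *stored* if step $j+1$ is done. Let $\Omega_j$ and $G_j$ be the EPR projectors on $S_jR_j$ and $M_jR_j$, respectively. Put $\omega_j=\Omega_j+3(I-\Omega_j)$ and define
$$\theta_j=\begin{cases}\omega_j&\text{if $j$ is neither sent nor stored,}\\ I&\text{if $j$ is sent but not stored,}\\ \frac45\,\omega_j&\text{if $j$ is stored but not sent,}\\ \frac14(I+3G_j)&\text{if $j$ is sent and stored.}\end{cases}$$
Let $X$ be the number of done steps. The potential is the positive operator
$$\Theta=z^X\kappa^{-J}\bigotimes_{j=1}^N\theta_j,$$
defined block by block for each value of the counters and meters. Only calls can change its expectation.

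Let $E_\ell$ be the projector onto the event that the party who does *not* own step $\ell$ has done exactly those of its steps that precede $\ell$. It acts only on that party's counter. Put $\bar E_\ell=I-E_\ell$. A forward call that performs step $\ell$ is *in order* on $E_\ell$, and *out of order* on $\bar E_\ell$.

**Lemma 6.** *Let $O$ be a call. Then $O^\dagger\Theta O$ is block diagonal in the control register, the counters and the meters. On each block it is at most $c\,\Theta$, where*

- *$c=z$ if the call performs a step in order;*
- *$c=\frac45z$ if it performs a step out of order;*
- *$c=144/\kappa$ if it is an inverse call;*
- *$c=1$ otherwise.*

*Proof.* For each control value, a call permutes the values of the counters and meters. This gives block diagonality.

Suppose that the call performs step $\ell$. Then $X$ increases by one, and only the factors $\theta_{\ell-1}$ and $\theta_\ell$ change. The new potential acts trivially on $C$ and $S_\ell$, so it commutes with the second swap.

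Consider message $\ell-1$. If it is sent, its old factor is $I$, and its new factor is at most $I$ even after conjugation by the first swap. If it is not sent, its factor changes from $\omega_{\ell-1}$ to $\frac45\omega_{\ell-1}$, which commutes with that swap.

Now consider message $\ell$. If it is not stored, its factor falls from $\omega_\ell$ to $I$. If it is stored, the factor changes from $\frac45\omega_\ell$ to $\frac14(I+3G_\ell)$. Dropping the index and using $\Omega G\Omega=\Omega/4$, we have
$$G\le2\,\Omega G\Omega+2(I-\Omega)G(I-\Omega)\le\tfrac12\Omega+2(I-\Omega).$$
Therefore
$$\tfrac14(I+3G)\le\tfrac58\Omega+\tfrac74(I-\Omega)\le\left(\tfrac45\right)^2\omega,$$
so the new factor is at most $\frac45$ of the old one.

If the step is out of order, then either message $\ell-1$ is not sent or message $\ell$ is already stored. This proves the first two cases.

An inverse call increments $J$, does not increase $X$, and affects at most two factors. Each factor lies between $\frac14I$ and $3I$, which gives $12^2/\kappa$. The remaining calls do not affect $\Theta$. ∎

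For a party $P$, let $\Theta_P=z\Theta$ on the blocks where the set of done steps is $\{1,\dots,\ell-1\}$ for some step $\ell$ owned by $P$. Let $\Theta_P=\Theta$ on all other blocks. Thus $\Theta\le\Theta_P\le z\Theta$.

Let $Q_\ell$ project onto the event that step $\ell$ is not done. For a given call, let $F_\ell$ project onto the values of the control and of the caller's counter for which the call performs step $\ell$ forward. All these projectors commute with $\Theta$.

**Corollary 7.** *For every call $O$ by party $P$,*
$$O^\dagger\Theta_PO\le\Theta_P-\tfrac1{10}\sum_\ell F_\ell\bar E_\ell\Theta, \tag{3}$$
*and for every step $\ell$ of either party,*
$$O^\dagger(\zeta I+Q_\ell)\Theta_PO\le(\zeta I+Q_\ell)\Theta_P-F_\ell\Theta. \tag{4}$$

*Proof.* A step in order gains a factor $z$ in $\Theta$ and loses the extra factor $z$ in $\Theta_P$. A step out of order multiplies $\Theta_P$ by at most $\frac45z^2\le\frac9{10}$. An inverse call multiplies it by at most $144z/\kappa\le1$. This proves (3).

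For (4), performing step $\ell$ lowers the prefactor from $1+\zeta$ to $\zeta$. Other forward calls leave the prefactor unchanged. An inverse call may raise it, but $\frac{1+\zeta}{\zeta}\cdot\frac{144z}{\kappa}\le1$. ∎

By (3), *any sequence of operations by one party alone multiplies the expectation of $\Theta$ by at most $z$.*

#### The speed limit

A party's local operations can be postponed until just before its next transmission. The simulation then consists of $N'+2$ *segments*. In each segment one party acts and then makes at most one transmission.

**Lemma 8.** *Over any window of at most $k$ consecutive segments, the expectation of $\Theta$ grows by a factor of at most $z^{1+5\zeta}$.*

*Proof.* Index the calls of the window by $\tau$. Write $O_\tau$ and $F_{\tau,\ell}$ for the corresponding operators, and put $F_\tau=\sum_\ell F_{\tau,\ell}$. Starting the window from a positive operator $\sigma$, we consider three runs and the operator reached just before call $\tau$ in each:

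- the real run gives $\sigma_\tau$;
- the *disconnected* run, with $\mathcal R$ in place of the channel, gives $\sigma^0_\tau$;
- the *solo* run of $P$, in which only $P$'s part of the disconnected run is carried out, gives $\sigma^P_\tau$.

The solo run is well defined because the disconnected run is a product of two local evolutions. By (1),
$$\lambda^k\sigma^0_\tau\le\sigma_\tau\le(\Gamma\lambda)^k\sigma^0_\tau. \tag{5}$$

Let $\rho$ be the actual state at the start of the window, and let $w=\operatorname{Tr}\Theta\rho$. By Lemma 6, the operator $L_\tau=\Theta+\delta F_\tau\Theta-O_\tau^\dagger\Theta O_\tau$ is positive. Define the *gain* and the *loss* by
$$g=\sum_\tau\operatorname{Tr}F_\tau\Theta\rho_\tau,\qquad\Lambda=\sum_\tau\operatorname{Tr}L_\tau\rho_\tau.$$
The potential at the end of the real run is
$$w_{\rm end}=w+\delta g-\Lambda. \tag{6}$$
The same identity holds for the disconnected run. Its gain is nonnegative, and by (5) its loss is at most $\lambda^{-k}\Lambda$. So its final potential satisfies
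$$w^0_{\rm end}\ge w-\lambda^{-k}\Lambda. \tag{7}$$

To bound $g$, use for each $\ell$ the inequality
$$\rho\le(1+\zeta)E_\ell\rho E_\ell+(1+\zeta^{-1})\bar E_\ell\rho\bar E_\ell.$$
It gives $g\le(1+\zeta)g_1+(1+\zeta^{-1})g_2$, where
$$g_1=\sum_{\ell,\tau}\operatorname{Tr}F_{\tau,\ell}\Theta\,(E_\ell\rho E_\ell)_\tau,\qquad g_2=\sum_{\ell,\tau}\operatorname{Tr}F_{\tau,\ell}\Theta\,(\bar E_\ell\rho\bar E_\ell)_\tau.$$

*Bounding $g_1$.* Fix $\ell$ and a positive $\sigma$. Along the real run, follow the expectation of $(\zeta I+Q_\ell)\Theta_P$, where $P$ is the party currently acting. By (4), it drops by at least $\operatorname{Tr}F_{\tau,\ell}\Theta\sigma_\tau$ at call $\tau$. It grows by a factor of at most $z$ at each of the at most $k-1$ changes of party, and it stays nonnegative. Hence
$$\sum_\tau\operatorname{Tr}F_{\tau,\ell}\Theta\sigma_\tau\le z^k\operatorname{Tr}(\zeta I+Q_\ell)\Theta\sigma.$$

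Apply this to $\sigma=E_\ell\rho E_\ell$ and sum over $\ell$. The projectors $E_\ell$ of equal parity are mutually orthogonal, so $\sum_\ell E_\ell\le2I$. On $E_\ell Q_\ell$ the largest done step is $\ell-1$, or there is none if $\ell=1$. So $\sum_\ell E_\ell Q_\ell\le I$, and
$$g_1\le z^k(1+2\zeta)\,w. \tag{8}$$

*Bounding $g_2$.* Let $\ell$ be one of Bob's steps, let $\tau$ be one of his calls, and put $\sigma=\bar E_\ell\rho\bar E_\ell$. Then
$$\begin{aligned}\operatorname{Tr}F_{\tau,\ell}\Theta\sigma_\tau&\le(\Gamma\lambda)^k\operatorname{Tr}F_{\tau,\ell}\Theta\sigma^0_\tau\\&\le z(\Gamma\lambda)^k\operatorname{Tr}F_{\tau,\ell}\Theta\sigma^B_\tau\\&=z(\Gamma\lambda)^k\operatorname{Tr}F_{\tau,\ell}\bar E_\ell\Theta\rho^B_\tau.\end{aligned} \tag{9}$$
The first line is (5). For the second, $\sigma^0_\tau$ is obtained from $\sigma^B_\tau$ by operations of Alice alone. These commute with $F_{\tau,\ell}$, and they multiply the potential of $F_{\tau,\ell}\sigma^B_\tau F_{\tau,\ell}$ by at most $z$. The third line holds because $\bar E_\ell$ acts on Alice's counter, which Bob's solo run does not touch.

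Let $y$ be the sum of the last trace in (9) over Bob's steps and calls. Let $w^B_{\rm end}$ be the potential after his solo run from $\rho$. Summing (3) along that run gives $y/10\le zw-w^B_{\rm end}$. Letting Alice act afterward completes the disconnected run, so $w^0_{\rm end}\le z\,w^B_{\rm end}$. With (7), we obtain
$$y/10\le(z-z^{-1})w+\lambda^{-k}\Lambda\le2\delta w+\lambda^{-k}\Lambda.$$
The same argument applies to Alice's steps. Since $\lambda\le1$,
$$g_2\le20z\,\Gamma^k(2\delta w+\Lambda). \tag{10}$$

*Combining the bounds.* We have $\zeta\le\frac1{10}$ and $z^k\le1+\zeta^2/50$. So (8) and (10) give
$$g\le(1+4\zeta)w+\frac{25\,\Gamma^k}{\zeta}(2\delta w+\Lambda)\le(1+5\zeta)w+\frac{\Lambda}{\delta}.$$
Substituting into (6) cancels the loss, and leaves
$$w_{\rm end}\le\big(1+(1+5\zeta)\delta\big)w\le z^{1+5\zeta}w.\qquad∎$$

*Proof of Proposition 4.* The initial potential is 1. On the blocks where all steps are done and $J\le K$, we have $\Theta\ge z^{N+1}\kappa^{-K}\bigotimes_jG_j$. The simulation splits into at most $(1-\varepsilon)N+3$ windows. By Lemma 8, the winning probability is at most
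$$\kappa^Kz^{(1+\varepsilon/2)((1-\varepsilon)N+3)-(N+1)}\le2\kappa^Kz^{-\varepsilon N/2}\le2\kappa^Ke^{-\varepsilon\delta N/4}=\beta.\qquad∎$$

## 5. A Matching Simulation Protocol

### 5.1 Result

We first describe a simulator that sends $n$ symbols from a tree code alphabet $\Sigma$. Each arrives as an element of $\Sigma$ or as an erasure. Let $e$ be the number that arrive as a wrong element of $\Sigma$, and let $u$ be the number that are wrong or erased.

**Proposition 9.** *For every $\gamma\in(0,\frac14]$ there is an alphabet $\Sigma$ with the following property. For all $N,K,n$, there is a simulator that sends $n$ symbols and uses $n$ EPR pairs, at most $n$ calls and at most $K$ inverse calls. Its output is exactly correct whenever*
$$e<\frac{\gamma(K+1)}4\qquad\text{and}\qquad\frac{2u}{1-2\gamma}+\frac{6e}{\gamma}\le n-N-3. \tag{11}$$

Teleportation and the representation (12) below come from [2], and the test on suffixes follows [6]. The feature we need is that erasures never cause inverse calls.

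### 5.2 Description of the Simulator

Extend the protocol by letting $U_{N+3}$ swap $C$ into a fresh output qubit of Alice. Set $U_j=I$ for every other integer $j\notin\{1,\dots,N+1\}$. These extra unitaries need no calls.

The parties take $n$ alternating turns, starting with Alice. In a turn, a party applies a Pauli operator to $C$, makes a *move* in $\{-1,0,+1\}$, and teleports $C$ to the other party. If its earlier moves sum to $c$, then $+1$ applies its $(c+1)$st unitary and $-1$ applies the inverse of its $c$th.

The party appends the Pauli operator, the move and the teleportation outcome to its *history*. It then sends the next symbol of the tree encoding of that history, with parameter $\gamma$.

The two histories determine a representation of the joint state, up to phase, as
$$\sigma\,V_t\sigma_t\cdots V_1\sigma_1\,U_r\cdots U_1|\psi\rangle. \tag{12}$$
Here the $\sigma$'s are Pauli operators on $C$, and each $V_i$ is a formal symbol $U_j^{\pm1}$. Initially $r=t=0$ and $\sigma=I$. New Pauli operators are absorbed into $\sigma$.

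The *required move* is $U_{r+1}$ if $t=0$, and $V_t^{-1}$ otherwise. A nonzero move $V$ updates (12) in one of three ways.

- **Advance.** If $\sigma=I$, $t=0$ and $V$ is required, increase $r$.
- **Pop.** If $\sigma=I$, $t>0$ and $V$ is required, set $\sigma=\sigma_t$ and decrease $t$.
- **Push.** Otherwise increase $t$, set $(V_t,\sigma_t)=(V,\sigma)$, and reset $\sigma$ to $I$.

Cancelling an inverse pair does not change a party's sum of moves. The required move is therefore always available to its owner.

At the start of a turn, a party calls a candidate for the other's history *plausible* if, for every $j\ge1$ up to its length, its encoding agrees with more than $2\gamma j$ of the last $j$ received symbols. If exactly one history is plausible, the party computes (12) from it, applies $\sigma^{-1}$, and makes the required move if it owns that move. Otherwise it applies the identity and makes move 0.

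A party that would exceed $\lfloor K/2\rfloor$ inverse calls gives up.

### 5.3 Analysis

We use a covering fact. Suppose that $s$ positions of a sequence are marked. Then at most $s/\alpha$ positions are right endpoints of an interval in which at least an $\alpha$ fraction is marked. To see this, choose such intervals greedily from the right. They are disjoint and cover all the endpoints.

Call a turn *informed* if the party adopts the true history, and *mistaken* if it adopts a false one. Let $f$ be the number of mistaken turns, and let $b$ be the number of turns that are not informed.

Suppose that a false history is plausible and diverges from the true one in its last $j$ positions. The two encodings agree in at most $\gamma j$ of these positions, so more than $\gamma j$ of them hold wrong symbols. If the true history is not plausible, then some suffix has at least a $1-2\gamma$ fraction of wrong or erased symbols. The covering fact, applied in each direction, gives
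$$f\le\frac e\gamma,\qquad b\le\frac{u}{1-2\gamma}+\frac e\gamma.$$

Only mistaken turns push. Hence $t\le f$, and there are at most $f$ pops. An inverse call occurs only in a mistaken turn or a pop, so there are at most $2f<(K+1)/2$ of them. Thus nobody gives up.

An informed turn advances, pops or idles. The first turn advances. After an informed turn that advances or idles, the required move belongs to the next party. So at most $b+f$ informed turns idle, and at the end $r\ge n-2b-2f$. By (11),
$$r-2t\ge n-2b-4f\ge N+3.$$

Every $V_i$ in (12) has index at least $r-2t+1>N+3$, and is therefore the identity. The remaining Pauli operators act after the output has been swapped out of $C$. This proves Proposition 9. ∎

### 5.4 Proof of Theorem 1

Put $x=N/(K+1)$.

**Lower bounds.** A channel with input and output dimensions $d_1,d_2$ is at most $d_1d_2$ times the completely depolarizing channel. Without communication, Bob's output in the exchange protocol is independent of $R_1,R_3,\dots,R_{N-1}$, so the fidelity is at most $2^{-N}$. With $N'$ transmissions it is therefore at most $(d_1d_2)^{N'}2^{-N}$.

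Thus fidelity $1/2$ requires $N'=\Omega(N)$. This proves the lower bound in part 2, and in part 1 for bounded $x$. Corollary 3 covers large $x$.

**Upper bound for finite contrast.** Take $\gamma=\frac14$ and $n=3N+5$. Some two inputs of the channel give different outputs. By repetition, $L$ uses therefore transmit a symbol of $\Sigma$ with error probability $2^{-\Omega(L)}$.

For a suitable $L=O(\log(2+x))$, Markov's inequality gives $u=e<(K+1)/16$ with probability at least $3/4$. Then (11) holds.

**Upper bound for infinite contrast.** Let $\chi$ be the Choi state. Its support projector is not of the form $I\otimes\Pi$. So there is a unitary $V$ such that $\chi'=(V\otimes I)\chi(V\otimes I)^\dagger$ has a different support. The two ranks are equal, so neither support contains the other.

The sender can give the receiver either $\chi$ or $\chi'$. She applies $I$ or $V^{\mathsf T}$ to her half of a maximally entangled state and transmits that half. The receiver projects onto the kernel of one of the two states, chosen at random. This identifies either state with positive probability and never errs.

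A constant number of uses thus transmits a symbol with no errors and with erasure probability at most $1/32$. Take $\gamma=\frac14$, $K=0$ and $n=2N+6$. With probability at least $3/4$ we have $u\le n/8$, and (11) holds. ∎

Both simulators consume $O(N)$ EPR pairs. If the channel has positive quantum capacity, these can be distributed first with $O(N)$ uses. Theorem 1 then also holds without pre-shared entanglement.

## 6. Results in Other Models

We continue to write $x=N/(K+1)$, with $0\le K\le N$.

### 6.1 Adversarial Errors

In the shared entanglement model of [2], the transmissions are classical symbols, and an adversary may alter a bounded fraction of them.

**Theorem 10.** *For every $\varepsilon\in(0,\frac12)$ and every sufficiently large constant alphabet size $q$, the optimal length against error rate $\frac12-\varepsilon$ is $\Theta(N\log(2+x))$. The lower bound holds for every constant alphabet and every positive constant error rate.*

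*Proof.* For error rate $\nu$, let the adversary imitate the symmetric channel of noise $\nu/10$ until her budget runs out. By Markov's inequality, the imitation fails with probability at most $1/10$. A simulator with error $1/3$ against her thus has fidelity above $1/2$ over that channel. The lower bounds of Section 5.4 apply.

For the upper bound, take $\gamma=\varepsilon/3$, $n=\lceil(3N+5)/\varepsilon\rceil$ and $q\ge\max\{|\Sigma|,\,4^{1/\gamma}+1\}$. Send each symbol as a block of $L$ copies. Mask each copy with a fresh secret permutation of the $q$ letters, obtained by measuring shared entanglement. This is the blueberry code of [6]. The receiver accepts an element of $\Sigma$ if it is the only one that occurs at least $\gamma L$ times, and otherwise declares an erasure.

Given the past, a corrupted copy decodes to a uniformly random wrong letter. Call a block *forged* if some wrong element of $\Sigma$ occurs at least $\gamma L$ times. This has probability at most
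$$|\Sigma|\,2^L(q-1)^{-\gamma L}\le|\Sigma|\,2^{-L}.$$
For a suitable $L=O(\log(2+x))$, the number $\varphi$ of forged blocks is below $\gamma(K+1)/4$ with probability at least $2/3$.

An unforged block is received correctly unless more than $(1-\gamma)L$ of its copies are corrupted. Hence $e\le\varphi$ and $u\le\varphi+(\frac12-\varepsilon)n/(1-\gamma)$. It follows that
$$\frac{2u}{1-2\gamma}+\frac{6e}\gamma\le\frac{1-2\varepsilon}{1-3\gamma}\,n+\frac{7\varphi}\gamma\le(1-\varepsilon)n+2(N+1)\le n-N-3,$$
so (11) holds. ∎

### 6.2 Large Symmetric Channels

The constant in Corollary 3 is nearly attained at low noise.

**Theorem 11.** *There is an absolute constant $q_0$ with the following property. Fix $q\ge q_0$ and $p\in(0,1)$, and put $\Gamma=1+q(1-p)/p$. Over the $q$-ary symmetric channel of noise $p$, as $x\to\infty$,*
$$(1-o(1))\frac{N\log x}{\log\Gamma}\le N^*(N,K)\le\frac{1+o(1)}{1-p}\cdot\frac{N\log x}{\log\Gamma}.$$

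*Proof.* The lower bound is Corollary 3. For the upper bound, take $\gamma=\frac14$ and $q_0=|\Sigma|$. Fix $0<\varepsilon<(1-p)/2$, let $n=\lceil(1+\varepsilon)N\rceil$, and repeat each symbol
$$L=\left\lceil\frac{(1+\varepsilon)\log x}{(1-p-2\varepsilon)\log\Gamma}\right\rceil$$
times. Accept $a\in\Sigma$ if its frequency is at least $1-p+p/q-\varepsilon$ and every other frequency is at most $p/q+\varepsilon$.

By the law of large numbers, $\mathbb E\,u=o(N)$. A word accepted as $a$ is at least $\Gamma^{(1-p-2\varepsilon)L}\ge x^{1+\varepsilon}$ times as likely when $a$ is sent as when any other symbol is sent. So $\mathbb E\,e\le nq\,x^{-1-\varepsilon}=o(K+1)$. Hence (11) holds with probability $1-o(1)$. Since $\varepsilon$ is arbitrary, the bound follows. ∎

### 6.3 Known Inputs and Restarts

The hard input of Theorem 2 is available only once. If a protocol starts from $|0\rangle$, each party can run many copies of its side and discard the spoiled ones. The next theorem limits how much this helps.

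**Theorem 12.** *Keep the assumptions on the channel, $N'$, $T$ and $K$ in Theorem 2. For some workspace dimension $2^{O(N)}T^{O(1)}$, every simulator has fidelity at most $\frac14+O(T^6\beta)$ on some protocol with input $|0\rangle|0\rangle|0\rangle$.*

*Consequently, for fixed $\Gamma>1$, error $1/3$ on this input in all dimensions requires*
$$N'\ge(1-o(1))\,\frac{N}{\log\Gamma}\,\log\frac{N}{K+\log T}$$
*whenever $K+\log T=o(N)$.*

*Proof.* We strengthen the sealed bound, define a protocol that creates its own devices, and then reduce to the sealed model.

*A stronger sealed model.* Move each $R_j$ into the workspace $H$ of the sender of message $j$, so that now $d=(2T+1)2^{3N/2}$. Each workspace starts in a pure state $|h_0\rangle$. Put $P=|h_0\rangle\langle h_0|$. Allow a party to apply also unitaries $P\otimes Z_1+(I-P)\otimes Z_2$, where $Z_1,Z_2$ act on its unsealed registers.

The projector $P$ commutes with the counters and with $\Theta$. Indeed, when the party's counter is 0, the factors of its outgoing messages are multiples of $\omega_j$, and those of its incoming messages do not act on its workspace. The new operations therefore act on one side and preserve all the potentials of Section 4.3. Proposition 4 holds with the same proof.

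*The protocol.* For each party, choose independent Haar isometries $W_1,\dots,W_\mu:H\to\mathbb C^D$, and use the workspace $\mathbb C|0\rangle\oplus(\mathbb C^\mu\otimes\mathbb C^D)$. Let $\widehat U$ act through $W_m$ on the sector with label $m$, and trivially on $|0\rangle$. Put
$$|\phi\rangle=\mu^{-1/2}\sum_m|m\rangle\,W_m|h_0\rangle.$$
Let $Z$ exchange $|0\rangle$ with $|\phi\rangle$ and fix their orthogonal complement; compare the self-inverse state oracle of [3]. Each party's first unitary is $\widehat UZ$, and its other unitaries are $\widehat U$. The referee of Section 4.2 accepts the correct output with certainty.

*Sealing $\widehat U$.* For each label introduce registers $H_m$ and $Y_m=\mathbb C^D\oplus\mathbb C|\bot\rangle$, initially in state $|h_0,\bot\rangle$. Call $m$ *issued* if $Y_m\ne\bot$, and let $\hat n$ count the issued labels. Let $\mathcal V$ be the subspace in which $H_m$ is in state $|h_0\rangle$ for every unissued $m$.

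Define $\iota$ on $\mathcal V$ label by label. It acts as before on an issued label, and it maps $|h_0,\bot\rangle$ to the constant function 1. It is an isometry.

Let $\widetilde U$ act on the sector $m$ as before, using $H_m$ and $Y_m$, and trivially if $m$ is unissued. Lemma 5 covers issued labels. For an unissued label the error is at most $2\sqrt{d/D}$, because $\mathbb E\,W_mW_m^\dagger=(d/D)I$. So $\|\widehat U\iota-\iota\widetilde U\|=O(\sqrt{d/D})$.

*Sealing $Z$.* We have
$$Z=I-|0\rangle\langle0|-|\phi\rangle\langle\phi|+|\phi\rangle\langle0|+|0\rangle\langle\phi|.$$
By phase invariance, homogeneous polynomials of degree two in $W_m$ are orthogonal to the range of $\iota$. Hence, on $\mathcal V$,
$$a_0:=\iota^\dagger|\phi\rangle\langle0|\iota=\mu^{-1/2}\sum_m\big(|m\rangle|\Phi\rangle_m\big)\big(\langle0|\langle\bot|_{Y_m}\big)\otimes P_m.$$
Here $|\Phi\rangle_m$ is maximally entangled between the factor $\mathbb C^D$ and $Y_m$, and $P_m$ is $P$ acting on $H_m$.

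By independence of the isometries, $\iota^\dagger|\phi\rangle\langle\phi|\iota$ and $a_0a_0^\dagger$ have equal blocks between different labels. Their diagonal blocks are positive and have norm at most $1/\mu$. So the two operators differ by at most $1/\mu$ in norm.

We also have $a_0^\dagger a_0=|0\rangle\langle0|\otimes(I-\hat n/\mu)$. Let $a$ be the partial isometry in the polar decomposition of $a_0$. Its initial and final spaces are orthogonal, so
$$\widetilde Z=I-a^\dagger a-aa^\dagger+a+a^\dagger$$
is unitary. We extend it by the identity outside $\mathcal V$.

Each use of $\widetilde Z$ issues at most one label, so $\hat n\le T$ throughout. For $\mu>T$, comparing terms shows that $\|(\widetilde Z-\iota^\dagger Z\iota)v\|\le(3T+1)/\mu$ for every unit vector $v\in\mathcal V$ with $\hat n\le T$. By the calculation in (2), replacing $Z$ by $\widetilde Z$ costs $O(\sqrt{T/\mu})$ per call.

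*Conclusion.* Take $\mu=cT^3$ and $D=cT^2d$ for a large constant $c$. All the replacements together change the referee's acceptance probability by at most $1/4$.

In the new experiment, the acceptance probability is at most the sum, over pairs $(m,m')$, of the probability that Alice's $H_m$ and Bob's $H_{m'}$ pass the winning test. Fix a pair, and treat all other added registers as ordinary local registers. The operator $\widetilde Z$ acts on $H_m$ only through $P_m$, and likewise on Bob's side. The experiment is thus a sealed simulator of the stronger kind, and it wins with probability at most $\beta$.

The average fidelity is therefore at most $\frac14+\mu^2\beta$. The last assertion follows as in Corollary 3, with $K+\log T$ in place of $K+1$. ∎

## 7. Conclusion: Discussion and Open Questions

Over channels of finite contrast, the rewinding introduced in [2] is necessary for black-box simulation at a constant rate. Dividing the number of inverse calls by a large factor $x$ multiplies the optimal length by $\Theta(\log x)$. Classical interactive coding has no such cost.

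The lower bounds concern black-box simulation only, since parties who hold circuits for their unitaries can invert them. Some limit on the forward calls is also unavoidable. Theorem 2 tolerates $D^{1/3}2^{-O(N)}$ of them, while $O(ND^2)$ suffice to emulate all the inverse calls of a constant-rate simulator [5].

We have not determined the leading constant for the binary symmetric channel, nor closed the factor $1-p$ in Theorem 11. We also do not know whether the dependence on $\log T$ in Theorem 12 is tight, or whether that theorem holds for protocols whose output is a single classical bit. Finally, our analysis assumes a fixed order of speaking, and the adaptive case remains open.

## References

[1] G. Alagic, C. Majenz and A. Russell, *Efficient simulation of random states and random unitaries*, EUROCRYPT 2020; arXiv:1910.05729.

[2] G. Brassard, A. Nayak, A. Tapp, D. Touchette and F. Unger, *Noisy interactive quantum communication*, SIAM J. Comput. 48 (2019); arXiv:1309.2643.

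[3] B. Chen, A. Coladangelo and O. Sattath, *The power of a single Haar random state: constructing and separating quantum pseudorandomness*, arXiv:2404.03295.

[4] K. Chen, N. Yu and Z. Zhang, *Approximation does not help in quantum unitary time-reversal*, arXiv:2507.05736.

[5] Y.-A. Chen, Y. Mo, Y. Liu, L. Zhang and X. Wang, *Quantum advantage in reversing unknown unitary evolutions*, arXiv:2403.04704.

[6] M. Franklin, R. Gelles, R. Ostrovsky and L. J. Schulman, *Optimal coding for streaming authentication and interactive communication*, IEEE Trans. Inform. Theory 61 (2015).

[7] A. Gupte, J. Liu, L. Qian, J. Raizes, B. Roberts and M. Zhandry, *On best-possible one-time programs*, arXiv:2603.00544.

[8] K. Ji, B. Regula and M. M. Wilde, *Postselected communication over quantum channels*, arXiv:2308.02583.

[9] D. Leung, A. Nayak, A. Shayeghi, D. Touchette, P. Yao and N. Yu, *Capacity approaching coding for low noise interactive quantum communication, Part I: Large alphabets*, arXiv:2001.02818.

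[10] L. J. Schulman, *Coding for interactive communication*, IEEE Trans. Inform. Theory 42 (1996).

[11] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787.

[12] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.
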